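\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Verification of Closed-Form Solutions\\ to Tropical Extremal Problems\\ in All Dimensions Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
A closed-form solution to a tropical extremal problem is a matrix expression that is claimed to hold in every dimension. It is shown that no algorithm can check all such claims, over any linearly ordered radicable idempotent semifield with more than two elements. Given two sums $M$ and $N$ of products of two matrix variables, it is undecidable whether $\bm{x}^{-}M\bm{x}$ and $\bm{x}^{-}N\bm{x}$ have the same minimum, that is, whether $M$ and $N$ have the same spectral radius, for all matrices of all orders. For the function $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$, it is undecidable whether a given formula in $A$, $\bm{p}$ and $\bm{q}$ is a lower bound in all dimensions. It is also undecidable whether the minimum in a given problem can be expressed by a fixed number of matrix operations other than the spectral radius and the Kleene star. In contrast, if all products in $N$ have the same length, then the two spectral radii always agree exactly when $M=PQ$ and $N=QP$. The first result extends to the joint spectral radius of ordinary real matrices.
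\end{abstract}

\section{Introduction}

Extremal problems written in the operations of an idempotent semifield form a well-established part of tropical algebra \cite{BCOQ,Butkovic}. Some of them, notably those with two-sided linear constraints, are solved by iterative algorithms \cite{GKS,PSW}. For many others, solutions are known in closed form \cite{K12,K14,K15,KG}. A closed form is a single matrix expression that serves all dimensions at once, and it is usually derived with a small stock of algebraic rules.

Such derivations are delicate. In \cite{K12}, two objective functions are combined, and the minimum of their sum is stated to be the sum of their minima. This formula fails in dimension two, and the correct one appeared later in \cite{K15}. The example raises questions about the whole approach. Can a proposed closed form be checked mechanically? Is it enough to test it up to a dimension that can be computed in advance? Can the rules be completed so as to yield every correct formula? Can one recognize the problems that have a formula of fixed length?

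In this paper, we answer these questions in the negative. The main result concerns the basic problem of minimizing $\bm{x}^{-}M\bm{x}$, where $M$ is a sum of products of two arbitrary matrices, without any numerical coefficients. We prove that it is undecidable whether two such problems have equal minima in all dimensions. We then obtain an undecidability theorem for the problem of \cite{K12} itself, which has only one matrix, and another for the existence of a formula that uses neither the spectral radius nor the Kleene star. Finally, we describe all identities between two spectral radii in the homogeneous case.

Our starting point is Krob's undecidability theorem for weighted automata \cite{Krob,ABK}. Daviaud, Guillon and Merlet \cite{DGM} proved along these lines that the least growth rate of products of given numerical max-plus matrices is not computable. Our questions involve only the ordinary eigenvalue, which is easy to compute for any given data, and they contain no numerical matrices that could store an automaton. We store its states in the positions at which a word is cut. This idea comes from work on finite substitutions by Lisovik, Karhum\"aki and Kunc \cite{KL,Kunc}, which shows that it is undecidable whether $KL^{m}K'=K_{1}L_{1}^{m}K_{1}'$ for all $m$, for given finite sets of words. A failure of that equality need not affect a spectral radius, and so we prove a version in which failure produces a linear gap. Polynomial identities of max-plus matrices of a fixed order are studied, for example, in \cite{JY}. A result of a similar nature in extremal graph theory is due to Hatami and Norine \cite{HN}.

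The paper is organized as follows. Section~2 collects definitions and known facts. Section~3 recalls the extremal problems that motivate our questions. Section~4 contains the factorization lemma, the undecidability theorems, and some decidable cases and extensions.

\section{Basic Definitions and Results}

Standard facts on tropical matrices are taken from \cite{BCOQ,Butkovic}, and the notation mainly follows \cite{K12}.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield that is linearly ordered, has roots of all degrees, and contains more than two elements. Its nonzero elements form a nontrivial divisible ordered abelian group, and $\oplus$ is the maximum. The sign $\otimes$ is omitted.

By Lemma~\ref{L-fixed} below, the answers to our questions do not depend on $\mathbb{X}$. We therefore carry out all proofs in
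$$
\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle.
$$
Matrix expressions and formulas are written in tropical notation. Numerical estimates in the proofs use ordinary arithmetic, so that, for an integer $h$, the tropical power $\tau^{h}$ appears there as $h\tau$.

\subsection{Matrices and Spectral Radius}

We call a vector or a matrix regular if none of its entries is $\mathbb{0}$. The conjugate $\bm{x}^{-}$ of a regular column is the row with entries $x_{i}^{-1}$, and the conjugate of a row is the column defined in the same way. Let $\bm{1}$ be the column with all entries $\mathbb{1}$. Then $\|A\|=\bm{1}^{-}A\bm{1}$ is the largest entry of $A$.

For a matrix $A$ of order $n$, the Kleene star and the spectral radius are
$$
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1},
\qquad
\lambda(A)=\bigoplus_{m=1}^{n}\mathop\mathrm{tr}\nolimits^{1/m}(A^{m}).
$$
In $\mathbb{R}_{\max,+}$, the spectral radius is the largest mean weight of a cycle, and
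\begin{equation}
\lambda(A)=\lim_{m\to\infty}\frac{\|A^{m}\|}{m}=\inf_{\bm{x}\ \mathrm{regular}}\bm{x}^{-}A\bm{x}.
\label{E-lambda}
\end{equation}
The infimum is attained if $\lambda(A)\ne\mathbb{0}$. In particular, $\lambda(A)\leq\|A\|$, and for every $\theta>\lambda(A)$ a diagonal similarity makes $\|A\|<\theta$. The function $\lambda$ is monotone and satisfies $\lambda(AB)=\lambda(BA)$.

Both $\lambda(A)$ and $\|A\|$ are continuous in the entries, including at $-\infty$. Hence a strict inequality between such quantities persists when the zero entries of the data are replaced by a sufficiently negative real number.

\subsection{Polynomials and Formulas}

By a \emph{polynomial} we mean a nonempty finite set of nonempty words in noncommuting variables. Its value at square matrices of a common order is the sum of the corresponding products, as in $X\oplus XY\oplus YYX$. Union and concatenation of sets correspond to addition and multiplication of values, and we use one symbol for a polynomial and its value. A polynomial is \emph{homogeneous} of degree $d$ if all its words have length $d$.

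We write $|w|$ for the length of a word $w$. A word \emph{occurs in} $w^{\infty}$ if it is a block of consecutive letters of some power of $w$. To define the \emph{cyclic matrices} of $w$, write its letters on the arcs of a directed cycle with $|w|$ nodes. The matrix of each variable has the real number $1$ on the arcs that carry this variable, and $\mathbb{0}$ elsewhere. At these matrices, every polynomial $P$ satisfies
\begin{equation}
\|P^{j}\|=\max\{|u|:\ u\in P^{j},\ u\text{ occurs in }w^{\infty}\},
\label{E-cyclic}
\end{equation}
where the maximum of the empty set is $\mathbb{0}$.

An \emph{elementary formula} is a finite expression built from variables and the constants $\mathbb{1}$ and $\bm{1}$ by sums, products, traces, conjugation of vectors, and rational powers of scalars. The number of these operations does not depend on the order $n$. A relation holds \emph{identically} if it holds for every $n$ and all regular data of order $n$.

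\begin{lemma}\label{L-fixed}
Consider an equality or an inequality between expressions built with the above operations, the star and the spectral radius. For each fixed $n$, its validity is decidable and does not depend on $\mathbb{X}$.
\end{lemma}
\begin{proof}
For fixed $n$, validity is a first-order sentence about a nontrivial divisible ordered abelian group. The theory of these groups is complete and decidable \cite[Section~3.1]{Marker}.
\end{proof}

Thus the relations that do not hold identically can be enumerated by an algorithm. A problem with this property is called $\Pi_{1}^{0}$-complete if the complement of the halting problem is many-one reducible to it. Such a problem is undecidable.

\subsection{Weighted Automata}

A weighted automaton is a nondeterministic finite automaton with an integer weight on each transition. The weight of a path is the ordinary sum of the weights of its transitions. We call the automaton \emph{universal} if every nonempty word labels a path of nonnegative weight from an initial state to a final state.

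\begin{theorem}[\cite{Krob,ABK}]\label{T-Krob}
Deciding whether a weighted automaton is universal is $\Pi_{1}^{0}$-complete.
\end{theorem}

The cited papers use the min-plus convention, which differs by a change of sign. Initial and final weights, if present, can be moved to transitions, and the empty word can be checked separately.

\section{Tropical Extremal Problems}

By \eqref{E-lambda}, the minimum of $\bm{x}^{-}A\bm{x}$ over regular vectors is $\lambda(A)$ for every regular matrix $A$. Under a constraint $B\bm{x}\oplus\bm{g}\leq\bm{x}$, the minimum is expressed through traces of products $AB^{i_{1}}\cdots AB^{i_{k}}$ \cite{K14}. Thus sums of products of several matrices arise naturally in closed forms.

The problem introduced in \cite{K12} is
\begin{equation}
\min_{\bm{x}\ \mathrm{regular}}\ (\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}).
\label{P-main}
\end{equation}
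It is proved there that
\begin{equation}
\lambda(A)\oplus\Delta,
\qquad\text{where}\quad
\Delta=(\bm{q}^{-}\bm{p})^{1/2},
\label{E-two}
\end{equation}
is a lower bound, and this bound is stated to be the minimum. However, it need not be attained. In $\mathbb{R}_{\max,+}$, take
$$
A=\begin{pmatrix}-\infty&0\\-\infty&-\infty\end{pmatrix},
\qquad
\bm{p}=\begin{pmatrix}-\infty\\3\end{pmatrix},
\qquad
\bm{q}=\begin{pmatrix}0\\3\end{pmatrix}.
$$
Then \eqref{E-two} equals $0$, whereas the objective function is at least $\max(x_{2}-x_{1},3-x_{2},x_{1})\geq1$. For regular data of order $n$, the true minimum is given in \cite{K15} as
\begin{equation}
\mu=\lambda(A)\oplus\bigoplus_{m=0}^{n-1}(\bm{q}^{-}A^{m}\bm{p})^{1/(m+2)}.
\label{E-mu}
\end{equation}

Here a small example is enough to refute the formula. We now show that no computable bound on the size of such examples exists in general.

\section{The Verification Problem}

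All our reductions use one pair of polynomials, which we construct first.

\subsection{A Factorization Lemma}

\begin{lemma}\label{L-key}
There is an algorithm that transforms a weighted automaton $\mathcal{A}$ into polynomials $M$ and $N$ in two variables $X$ and $Y$. The polynomial $M$ is homogeneous of some degree $d$, the polynomial $N$ has a word longer than $d$, and the following statements hold.
\begin{enumerate}
\item If $\mathcal{A}$ is universal, then $NM^{m}N\subseteq N^{m+2}$ for all $m\geq0$.
\item Otherwise, there are an integer $\ell\geq1$, a word $Z\in M^{\ell}$ and a constant $C$ such that every word $w\in N^{j}$ that occurs in $Z^{\infty}$ satisfies
\begin{equation}
j\geq(\ell+1)\frac{|w|}{|Z|}-C.
\label{I-gap}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We remove in turn the initial and final states, the weights, and the states themselves. Then we pass to two letters.

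\emph{Step 1.} We use a reset letter $\#$, a device familiar from \cite{DDGRT,DGM}. Add to $\mathcal{A}$ three states $\alpha$, $\omega$ and $\iota$. Give $\alpha$ and $\omega$ a loop of weight zero for each original letter. Add a $\#$-transition of weight zero from each state that is final or belongs to $\{\alpha,\iota\}$ to each state that is initial or belongs to $\{\omega,\iota\}$. For each transition of weight $k>0$, add parallel transitions with the same letter and weights $0,\ldots,k-1$. Call the result $\mathcal{B}$ and its alphabet $\Gamma$. From now on, paths may begin and end at any states.

Suppose $\mathcal{A}$ is universal, and split a word over $\Gamma$ as $y_{0}\#y_{1}\#\cdots\#y_{r}$ at all letters $\#$. Read $y_{0}$ in $\alpha$ and, if $r\geq1$, read $y_{r}$ in $\omega$. Read each inner word along an accepting path of nonnegative weight, or use $\iota$ if that word is empty. By lowering positive weights, we see that every word labels a path of $\mathcal{B}$ of weight exactly zero.

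Suppose $\mathcal{A}$ is not universal. Take a nonempty word $y_{0}$ with no accepting path of nonnegative weight, and put $y=\#y_{0}$. A copy of $y_{0}$ between two letters $\#$ can be read only along an accepting path of $\mathcal{A}$, possibly with lowered weights, and so it contributes at most $-1$. Hence every path labelled $y^{t}$ has weight at most $C_{1}-t$, where $C_{1}$ does not depend on $t$.

\emph{Step 2.} We construct an unweighted automaton $\mathcal{C}$ whose transitions read nonempty words over $\Gamma$. Fix an integer $g\geq2$ that exceeds the absolute values of all weights. Replace each transition of $\mathcal{B}$ with letter $c$ and weight $k$ by a chain of $g-k$ steps through new states. The first step reads any word of length $g+k+1$ that begins with $c$, and each other step reads any one letter. The whole chain reads $2g$ letters. In addition, attach to each state of $\mathcal{B}$ a dead-end chain of $g-1$ steps, each of which reads any two letters.

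Suppose $\mathcal{A}$ is universal. Consider a word of length $2m$, where $m=gr+e$ and $0\leq e<g$. The first letters of its first $r$ blocks of length $2g$ label a path of weight zero in $\mathcal{B}$. The corresponding chains have $gr$ steps in total, and a dead-end chain reads the remainder in $e$ steps. Therefore,
\begin{equation}
\text{every word of length $2m$ labels a path of $\mathcal{C}$ with $m$ transitions.}
\label{S-yes}
\end{equation}

Suppose $\mathcal{A}$ is not universal. Let $z$ be obtained from $y$ by repeating each letter $2g$ times, and put $\ell=g|y|$, so that $|z|=2\ell$. Consider a path of $\mathcal{C}$ with $j$ transitions whose label $u$ occurs in $z^{\infty}$. Apart from a bounded number of transitions at its ends, the path consists of complete chains that replace transitions of $\mathcal{B}$. The first letters of these chains are $2g$ positions apart, so they spell a word that occurs in $y^{\infty}$. After discarding a bounded number of further chains, we obtain a path of $\mathcal{B}$ labelled $y^{t}$, with $|u|/|z|-t$ bounded. Its chains have at least $\ell t-(C_{1}-t)$ steps. Thus, for some constant $C_{2}$,
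\begin{equation}
j\geq(\ell+1)\frac{|u|}{|z|}-C_{2}.
\label{S-no}
\end{equation}

\emph{Step 3.} Number the states of $\mathcal{C}$ as $1,\ldots,K$. Form an alphabet $\Sigma$ by adding to $\Gamma$ new letters $a_{1},\ldots,a_{K},b_{1},\ldots,b_{K}$. For $c\in\Gamma$ and a state $s$, put
$$
[c]=a_{1}\cdots a_{K}\,c\,b_{K}\cdots b_{1},
\qquad
\pi_{s}=a_{1}\cdots a_{s},
\qquad
\sigma_{s}=b_{s}\cdots b_{1}.
$$
We call $[c]$ a cell, and extend the brackets to words by concatenation. A state $s$ will be represented by a cut at distance $s$ from a boundary between cells, on either side of it.

Each transition of $\mathcal{C}$ from $s$ to $s'$ with label $u$ gives four words, called \emph{tiles}. They are obtained from $[u]$ by deleting $\pi_{s}$ or adding $\sigma_{s}$ on the left, and by adding $\pi_{s'}$ or deleting $\sigma_{s'}$ on the right. No tile begins with $a_{1}$ or ends with $b_{1}$.

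A \emph{defect} is a two-letter word over $\Sigma$ that occurs in no word of the form $[u]$. Fix an integer $R$ greater than $2K$ and than the lengths of all tiles. Define
\begin{align*}
M&=\{[cc']:\ c,c'\in\Gamma\},
\\
N&=\{\text{tiles}\}\cup\{\beta\delta\gamma:\ \delta\text{ is a defect},\ \beta,\gamma\text{ are words of length at most }R\}.
\end{align*}
The words of $M$ have length $4K+2$, and $N$ has a word of length $2R+2>4K+2$.

We claim that, for every $v\in N$ and every state $s$, the set $N$ contains either $v\pi_{s}$ or the word $v$ without its last $s$ letters. If $v$ is a tile, then its last letter and $a_{1}$ form a defect, and so $v\pi_{s}\in N$. Now let $v=\beta\delta\gamma$. If $|\gamma|\geq K$, we can delete $s$ letters from $\gamma$. Otherwise $|\gamma\pi_{s}|\leq R$, and we can append $\pi_{s}$. By symmetry, $N$ contains either $\sigma_{s}v$ or the word $v$ without its first $s$ letters.

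Suppose $\mathcal{A}$ is universal. A word of $NM^{m}N$ with $m\geq1$ has the form $v[u]v'$, where $v,v'\in N$ and $|u|=2m$. By \eqref{S-yes}, there is a path through states $s_{0},\ldots,s_{m}$ whose transitions have labels $u_{1},\ldots,u_{m}$ with $u=u_{1}\cdots u_{m}$. We start with the factorization
$$
v\cdot[u_{1}]\cdot[u_{2}]\cdots[u_{m}]\cdot v'
$$
and move its cuts. For $0<i<m$, we move the cut after $[u_{i}]$ to the right by $s_{i}$ letters. By the claim, we can move the first cut by $s_{0}$ letters and the last cut by $s_{m}$ letters, in suitable directions, so that the two outer factors remain in $N$.

Each of the $m$ inner factors is now a tile, unless it has borrowed letters from $v$ or $v'$. In any case it has the length of a tile. If it contains a defect, it therefore belongs to $N$. If it contains none, then the letters borrowed on the left must spell $\sigma_{s_{0}}$ and those borrowed on the right must spell $\pi_{s_{m}}$, so it is a tile. This proves the first statement, the case $m=0$ being trivial.

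Suppose $\mathcal{A}$ is not universal, and put $Z=[z]\in M^{\ell}$. Let $w\in N^{j}$ occur in $Z^{\infty}$. Then $w$ has no defect, so its $j$ factors are tiles. Each tile contains a letter of $\Gamma$, which aligns it with the cells of $Z^{\infty}$. Since a cell has length $2K+1$, each cut lies within distance $K$ of exactly one cell boundary. That distance is both the end state of the tile before the cut and the start state of the tile after it. Hence the tiles describe a path of $\mathcal{C}$ with $j$ transitions. Its label $u$ occurs in $z^{\infty}$ and satisfies $|w|\leq(2K+1)|u|+2K$. As $|Z|=(2K+1)|z|$, inequality \eqref{I-gap} follows from \eqref{S-no}.

\emph{Step 4.} Let $\Sigma$ have $k$ letters, and replace the $i$th letter by the code word $X^{i}Y^{k+1-i}$. This preserves the inclusions of the first statement and multiplies all lengths by $k+1$. In a product of code words, $YX$ occurs exactly at the boundaries. Hence every occurrence of a code word in such a product is aligned with these boundaries, and the second statement is preserved as well.
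\end{proof}

We record a consequence of the second statement. Let $L$ be the greatest length of a word in $N$. If a product of words of $N$ contains a copy of $Z^{t}$, then the factors that lie inside this copy cover all but at most $2L$ of its letters. By \eqref{I-gap}, the number of these factors is at least
\begin{equation}
(\ell+1)t-C',
\label{I-count}
\end{equation}
where $C'$ does not depend on $t$ or on the product.

\subsection{The Main Result}

\begin{theorem}\label{T-main}
For each of the relations
$$
\lambda(M)=\lambda(N),
\qquad
\lambda(M)\leq\lambda(N),
\qquad
\lambda(M\oplus N)=\lambda(M)\oplus\lambda(N),
$$
it is $\Pi_{1}^{0}$-complete to decide whether the relation holds identically for given polynomials $M$ and $N$ in two variables. The same is true if zero entries are allowed in the matrices.
\end{theorem}
\begin{proof}
Take $M$ and $N$ from Lemma~\ref{L-key} and put $G=M\oplus N$. By Lemma~\ref{L-fixed} and Theorem~\ref{T-Krob}, it suffices to show that each of the relations
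\begin{equation}
\lambda(G)=\lambda(N),
\qquad
\lambda(M)\leq\lambda(N),
\qquad
\lambda(G)=\lambda(M)\oplus\lambda(N)
\label{E-three}
\end{equation}
holds for all matrices if $\mathcal{A}$ is universal, and fails for some regular matrices otherwise.

Suppose $\mathcal{A}$ is universal. In a product from $NG^{m}N$, a maximal run of factors from $M$, together with its two neighbours, can be rewritten as a product of equally many factors from $N$. Treating the runs one after another, we obtain
\begin{equation}
NG^{m}N=N^{m+2}.
\label{E-NGN}
\end{equation}

Fix $v\in N$, and let $w\in G^{m}$ with $m>2L$. Write $vwv$ as a product of $m+2$ words of $N$. At least two and at most $2L$ of them meet the outer copies of $v$. Hence $w=\beta w'\gamma$, where $|\beta|,|\gamma|\leq L$ and $w'\in N^{j}$ for some $j$ between $m-2L$ and $m$. For any matrices $X$ and $Y$, it follows that
\begin{equation}
\|G^{m}\|\leq2L\max(0,\|X\|,\|Y\|)+\max_{m-2L\leq j\leq m}\|N^{j}\|.
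\label{I-growth}
\end{equation}
We divide by $m$ and apply \eqref{E-lambda} to get $\lambda(G)\leq\lambda(N)$. All three relations \eqref{E-three} now follow by monotonicity.

Suppose $\mathcal{A}$ is not universal. Note that $|Z|=\ell d$. At the cyclic matrices of $Z$, relations \eqref{E-lambda}, \eqref{E-cyclic} and \eqref{I-gap} give
\begin{equation}
\lambda(M)=d>\frac{\ell d}{\ell+1}\geq\lambda(N).
\label{I-strict}
\end{equation}
Thus the first two relations fail.

For the third one, choose $v\in N$ with $|v|>d$ and take the cyclic matrices of the word $Z^{t}v\in G^{\ell t+1}$. Then
$$
\lambda(G)\geq\frac{\ell dt+|v|}{\ell t+1}>d\geq\lambda(M).
$$
By \eqref{I-count}, a product of words of $N$ needs at least $(\ell+1)t-C'$ factors for each complete copy of $Z^{t}v$ that it contains. For large $t$, this gives
$$
\lambda(N)\leq\frac{\ell dt+|v|}{(\ell+1)t-C'}<d,
$$
and so $\lambda(G)>\lambda(M)\oplus\lambda(N)$. By continuity, the three relations also fail for regular matrices.
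\end{proof}

The first relation in the theorem says that two extremal problems have the same minimum. The third is the principle behind \eqref{E-two}, namely that the minimum of a combined objective function is the sum of the separate minima.

\begin{corollary}\label{C-calculus}
For polynomials in two variables, the following statements hold.
\begin{enumerate}
\item Every sound proof system whose proofs can be checked by an algorithm fails to prove some true identity $\lambda(M)=\lambda(N)$.
\item No computable function of $M$ and $N$ bounds the least order of a counterexample to a false identity $\lambda(M)=\lambda(N)$.
\item It is undecidable whether deleting a given word from a polynomial leaves its spectral radius identically unchanged.
\end{enumerate}
\end{corollary}
\begin{proof}
A complete proof system would enumerate the true identities, while Lemma~\ref{L-fixed} enumerates the false ones. A computable bound would reduce the problem to finitely many orders. A test for single words would decide $\lambda(G)=\lambda(N)$, by monotonicity, if the words of $M$ were deleted one at a time. Each of these would make universality decidable.
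\end{proof}

\subsection{Formulas for the Combined Problem}

We return to problem \eqref{P-main}, with one unrestricted matrix and two vectors.

\begin{theorem}\label{T-single}
It is $\Pi_{1}^{0}$-complete to decide whether a given scalar elementary formula $F(A,\bm{p},\bm{q})$ satisfies identically the inequality
$$
F(A,\bm{p},\bm{q})\leq\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}.
$$
Equivalently, it is $\Pi_{1}^{0}$-complete to decide whether formula \eqref{E-mu} remains correct when the term $F$ is added to it.
\end{theorem}
\begin{proof}
We simulate two matrices by $A$ and a diagonal mask $D$, and then simulate the mask by the vector $\bm{p}$. In the polynomials $M$ and $N$ of Lemma~\ref{L-key}, substitute
\begin{equation}
X=DADA^{2}DA^{3},
\qquad
Y=DADA^{3}DA^{2}.
\label{E-mask}
\end{equation}
Let $h$ be the largest number of letters $A$ in the resulting words.

The entrywise minimum $\bm{u}\wedge\bm{v}=(\bm{u}^{-}\oplus\bm{v}^{-})^{-}$ is an elementary formula. Put $\tau=\bm{q}^{-}\bm{p}$. For a word $W$ in $A$ and $D$, define $\widetilde{W}(\bm{v})$ by applying its letters to $\bm{v}$ from right to left, where $A$ acts by multiplication and $D$ acts as $\bm{u}\mapsto\bm{u}\wedge\tau^{6h}\bm{p}$. Summation over the words defines $\widetilde{M}(\bm{v})$ and $\widetilde{N}(\bm{v})$. In tropical notation, put
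$$
\nu=\mathbb{1}\oplus\bm{q}^{-}\widetilde{N}(\bm{q}),
\qquad
\psi(c)=(\bm{p}\oplus c\bm{q})^{-}(\bm{p}\wedge c\bm{q}),
$$
and define the elementary formulas
\begin{align*}
f_{1}&=\tau^{-1}(\mathbb{1}\oplus\bm{q}^{-}A\bm{q}),
&
f_{2}&=\tau^{h}\psi(\tau^{-h}),
\\
f_{3}&=\tau^{2h}\psi(\tau^{-6h}),
&
f_{4}&=\nu\,(\widetilde{M}(\bm{p})\oplus\bm{q})^{-}\bm{p},
\end{align*}
$$
F=\tau^{1/2}(f_{1}\oplus f_{2}\oplus f_{3}\oplus f_{4})^{-1}.
$$
Thus $F>\Delta$ if and only if all four $f_{i}$ are negative real numbers.

These scalars do not change when $A$, $\bm{p}$, $\bm{q}$ are replaced by $E^{-1}AE$, $E^{-1}\bm{p}$, $E^{-1}\bm{q}$ for an invertible diagonal matrix $E$. We may therefore assume $\bm{q}=\bm{1}$. In ordinary arithmetic, we then have $\tau=\max_{i}p_{i}$ and $\psi(c)=-\min_{i}|p_{i}-c|$. The conditions $f_{1},f_{2},f_{3}<0$ become
\begin{equation}
\tau>\max(0,\|A\|),
\qquad
p_{i}\notin[-8h\tau,-4h\tau]\cup[-2h\tau,0]
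\quad\text{for all }i.
\label{C-levels}
\end{equation}

Assume \eqref{C-levels}. Call a node $i$ marked if $p_{i}>-4h\tau$. Let $D$ be the diagonal matrix with $\mathbb{1}$ at the marked nodes and $\mathbb{0}$ elsewhere, and evaluate $M$ and $N$ by \eqref{E-mask}. The number $6h\tau+p_{i}$ is greater than $2h\tau$ at a marked node and less than $-2h\tau$ at an unmarked one.

Let $W$ be a word of $M$ or $N$, and let $\bm{v}$ be $\bm{p}$ or $\bm{1}$. All vectors that arise in the evaluation of $\widetilde{W}(\bm{v})$ have entries at most $(h+1)\tau\leq2h\tau$. Hence each simulated mask keeps the marked entries and makes the others less than $-2h\tau$. The subsequent multiplications by $A$ add at most $h\tau$ to the contribution of the latter entries. It follows that
$$
(W\bm{v})_{i}\leq\widetilde{W}(\bm{v})_{i}\leq\max((W\bm{v})_{i},-h\tau).
$$
Therefore $\nu=\max(0,\|N\|)$, and $f_{4}<0$ is equivalent to
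\begin{equation}
\nu+p_{i}<\max((M\bm{p})_{i},0)
\quad\text{for all }i.
\label{C-growth}
\end{equation}

Suppose $\mathcal{A}$ is universal and both \eqref{C-levels} and \eqref{C-growth} hold. The set $T=\{i:p_{i}>0\}$ is nonempty. For each $i\in T$, there is a node $j$ with $M_{ij}+p_{j}>\nu+p_{i}>0$. Since $M_{ij}\leq h\tau$, we have $p_{j}>-h\tau$, and so $j\in T$ by \eqref{C-levels}. Following these arcs, we reach a cycle of mean weight greater than $\nu$. Thus $\lambda(M)>\nu\geq\|N\|\geq\lambda(N)$, contrary to \eqref{E-three}. We conclude that $F\leq\Delta$ identically, and so $F$ is a lower bound.

Suppose $\mathcal{A}$ is not universal. Let $A$ be the matrix of a cycle with $6|Z|$ nodes and arc weights $1/6$. Define $D$ by marking consecutive groups of six nodes with the pattern $110100$ for each letter $X$ of $Z$, and $110010$ for each letter $Y$. Two adjacent nodes are both marked only at the start of a group. Hence \eqref{E-mask} gives the cyclic matrices of $Z$, supplemented by zero rows and columns. By \eqref{I-strict}, there is a number $\theta$ with
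$$
\max(0,\lambda(N))<\theta<\lambda(M).
$$
We make $A$ regular while keeping these inequalities. We then apply a diagonal similarity, which leaves $D$ unchanged, to obtain $\|N\|<\theta$.

Let $T$ be the node set of a simple cycle of $M$ with mean weight $\lambda(M)$. Its nodes are marked, because every word begins with $D$. Choose $p_{i}$ for $i\in T$ so that $M_{ij}+p_{j}=\lambda(M)+p_{i}$ along the cycle. By adding a constant, we can make these numbers positive and their maximum $\tau$ greater than both $\theta$ and $2\|A\|$. Put $p_{i}=-3h\tau$ at the other marked nodes, $p_{i}=-9h\tau$ at the unmarked nodes, and $\bm{q}=\bm{1}$.

Then \eqref{C-levels} holds, and the mask determined by $\bm{p}$ is $D$. Since $\nu<\theta$, condition \eqref{C-growth} holds on $T$ by the choice of $\bm{p}$, and outside $T$ because its left-hand side is negative. Hence $F>\tau/2$. On the other hand, the objective function equals $\max(\|A\|,\tau/2)=\tau/2$ at the vector $\bm{x}$ with all entries $\tau/2$. Thus $F$ is not a lower bound, and Theorem~\ref{T-Krob} completes the proof.
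\end{proof}

Next we let the data of the problem be composed from two matrices $X$ and $Y$. We ask whether the minimum has any elementary formula, and whether \eqref{E-two} is correct for these data.

\begin{theorem}\label{T-existence}
For given polynomials $M$ and $N$ in $X$ and $Y$, each of the following questions is $\Pi_{1}^{0}$-complete on the pairs produced by Lemma~\ref{L-key}, and hence undecidable in general.
\begin{enumerate}
\item Is the minimum of $\bm{x}^{-}M\bm{x}\oplus\|N\|$ identically equal to some elementary formula in $X$ and $Y$?
\item Is \eqref{E-two} identically equal to the minimum in problem \eqref{P-main} with the following data of order $n+1$?
$$
A=\begin{pmatrix}M&\mathbb{0}\\\mathbb{0}&\mathbb{0}\end{pmatrix},
\qquad
\bm{p}=\begin{pmatrix}N\bm{1}\\\|N\|\end{pmatrix},
\qquad
\bm{q}^{-}=\begin{pmatrix}\bm{1}^{-}N&\|N\|\end{pmatrix}.
$$
\end{enumerate}
\end{theorem}
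\begin{proof}
The first minimum is $\lambda(M)\oplus\|N\|$. In the second problem, we have $\lambda(A)=\lambda(M)$, $\Delta=\|N\|$, and $\bm{q}^{-}A^{m}\bm{p}=\|NM^{m}N\|$ for $m\geq1$.

If $\mathcal{A}$ is universal, then $\lambda(M)\leq\lambda(N)\leq\|N\|$ and $\|NM^{m}N\|\leq\|N\|^{m+2}$. In view of \eqref{E-mu}, both minima are equal to $\|N\|$, and both answers are positive. It remains to show that both are negative if $\mathcal{A}$ is not universal.

For the first question, start with the cyclic matrices of $Z$. By \eqref{I-strict}, a diagonal similarity with rational entries makes $\|N\|<\lambda(M)$. Multiply the arc weights by a common denominator to make them integers. Now repeat the letters and weights $t$ times around a cycle of length $t|Z|$. This changes neither $\|N\|$ nor $\lambda(M)$.

Every closed walk makes a whole number of turns, so $\lambda(M)$ is $d$ times the mean arc weight. Subtracting $1$ from one arc weight thus lowers $\lambda(M)$ by exactly $1/(\ell t)$, and it does not increase $\|N\|$. For large $t$, the minimum is $\lambda(M)$ both before and after this change. These two minima stay the same when the zero entries are replaced by a sufficiently negative integer. Hence the minimum takes distinct but arbitrarily close values on regular integer data. An elementary formula cannot do so, because its values on such data are integer multiples of $1/b$, where $b$ is the product of the denominators of its exponents.

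For the second question, take $v\in N$, $m=\ell t$ and $w=vZ^{t}v\in NM^{m}N$. By \eqref{I-count}, we can choose $t$ so large that
\begin{equation}
w\notin N^{j}\quad\text{for all }j\leq m+2.
\label{S-path}
\end{equation}
Write $w$ on the arcs of a directed path with nodes $0,\ldots,|w|$. Let $\varphi(i)$ be the least $j\leq m+2$ such that the prefix of $w$ of length $i$ belongs to $N^{j}$, and put $\varphi(i)=m+3$ if there is no such $j$. Give the arc $(i-1,i)$ the weight $\varphi(i)-\varphi(i-1)$.

Every occurrence of a word of $N$ then has weight at most $1$, whereas the whole path has weight $m+3$. Thus
$$
\lambda(M)\oplus\|N\|\leq1<\frac{m+3}{m+2}\leq\frac{\|NM^{m}N\|}{m+2}.
$$
The strict inequality between the outer terms persists for suitable regular matrices. Since $m<|w|$, formula \eqref{E-mu} shows that the minimum exceeds \eqref{E-two}.
\end{proof}

\subsection{Particular Cases and Extensions}

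Two variables are necessary in Theorem~\ref{T-main}. For a polynomial $P$ in one variable we have $\lambda(P(X))=P(\lambda(X))$, so only its least and greatest degrees matter. Words of different lengths are also necessary. Without them, monotonicity and the rule $\lambda(PQ)=\lambda(QP)$ form a complete calculus.

\begin{theorem}\label{T-homogeneous}
Let $M$ and $N$ be polynomials in any number of variables, with $N$ homogeneous of degree $d$. Then $\lambda(M)\leq\lambda(N)$ identically if and only if
$$
M\subseteq PQ,
\qquad
QP\subseteq N
$$
for some sets $P$ and $Q$ of words of lengths $j$ and $d-j$, respectively, where $0\leq j<d$. If the inequality fails, it fails in an order at most $2d^{2}$. Furthermore, $\lambda(M)=\lambda(N)$ identically if and only if $M=PQ$ and $N=QP$ for such sets.
\end{theorem}
\begin{proof}
Sufficiency follows from the properties of $\lambda$. For necessity, first take matrices of order one, all equal to $1$ or all equal to $-1$. They violate the inequality unless $M$ is homogeneous of degree $d$, which we now assume.

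Let $P_{j}$ be the set of prefixes of length $j$, and $Q_{j}$ the set of suffixes of length $d-j$, of the words in $M$. Clearly, $M\subseteq P_{j}Q_{j}$. Suppose $Q_{j}P_{j}\not\subseteq N$ for every $j$. Then there are $u_{j},u_{j}'\in M$ such that the $d$ letters of $u_{j}u_{j}'$ that follow the first $j$ do not form a word of $N$. Take the cyclic matrices of
$$
w=u_{0}u_{0}'\cdots u_{d-1}u_{d-1}',
$$
which have order $2d^{2}$ and give $\lambda(M)=d$. In a product of words of $N$ that occurs in $w^{\infty}$, all cuts have the same residue $j$ modulo $d$. A sufficiently long product would therefore have the excluded word for this $j$ as a factor. Hence $\lambda(N)=\mathbb{0}$, and the inequality fails. By continuity, it also fails for regular matrices of this order.

If the spectral radii are identically equal, we apply the result in both directions. Counting words gives $|M|\leq|P||Q|\leq|N|\leq|M|$, so both inclusions are equalities.
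\end{proof}

Identities between expressions that use only sums, products, traces, the constants $\mathbb{1}$, $\bm{1}$ and $\bm{1}^{-}$, and positive rational powers of scalars are decidable too. Indeed, an entry of such an expression is attained by a monomial that involves a computably bounded number of indices. If this entry exceeds the corresponding entry of the other side, it still does so after all other indices are deleted. Lemma~\ref{L-fixed} then applies.

By Theorems~\ref{T-main} and~\ref{T-single}, decidability is lost once we admit either the spectral radius or conjugation with scalar inversion. The same happens with the Kleene star alone.

\begin{corollary}
For given polynomials $G$ and $N$ in two matrix variables and a scalar variable $s$, it is undecidable whether $N(sG)^{\ast}N=N(sN)^{\ast}N$ identically.
\end{corollary}
\begin{proof}
Take $G=M\oplus N$ as before. If $\mathcal{A}$ is universal, the identity follows from \eqref{E-NGN}. Otherwise, write the word in \eqref{S-path} on a directed path with all weights $0$, and put $s=-1$. The entry that joins the ends of the path is at least $-m$ on the left and at most $-m-1$ on the right. By continuity, the identity fails for regular data.
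\end{proof}

Finally, the main result carries over to conventional linear algebra. For ordinary real matrices $X$ and $Y$, regard a polynomial $P$ as a finite set of matrix products. Its joint spectral radius \cite{RS} is
$$
\widehat{\rho}(P)=\lim_{m\to\infty}\max_{w\in P^{m}}\|w(X,Y)\|_{2}^{1/m},
$$
where all operations are the usual ones.

\begin{corollary}
It is undecidable whether two given finite sets of words in $X$ and $Y$ have the same joint spectral radius for all real square matrices $X$ and $Y$ of all orders.
\end{corollary}
\begin{proof}
If $\mathcal{A}$ is universal, the decomposition used for \eqref{I-growth} and submultiplicativity of the norm give $\widehat{\rho}(G)=\widehat{\rho}(N)$. Otherwise, replace the entries $1$ and $\mathbb{0}$ in the cyclic matrices of $Z$ by $2$ and $0$. A word $u$ then has norm $2^{|u|}$ if it occurs in $Z^{\infty}$, and norm $0$ if it does not. By \eqref{E-cyclic} and \eqref{I-strict}, we have $\widehat{\rho}(G)\geq2^{d}>\widehat{\rho}(N)$.
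\end{proof}

\section{Conclusion}

It has been shown that no algorithm verifies all dimension-independent closed forms for tropical extremal problems, and that no effective system of rules derives all correct ones. The obstruction is already present for the minimum of $\bm{x}^{-}M\bm{x}$ with a polynomial $M$ in two matrices, and for lower bounds in the one-matrix problem of \cite{K12}. The instances constructed here are large and artificial, so the results limit general methods and say nothing against any particular published formula.

Verification remains decidable in each fixed dimension and for spectral radii of homogeneous polynomials. It would be useful to find wider classes that have a complete calculus, and to determine whether Theorem~\ref{T-main} still holds when the number of words in the polynomials is bounded.

\end{document}
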